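# FASHION CYCLES IN LEARNING FROM NEIGHBORS

Claude

*Autonomous unpublished manuscript*

### Two Equally Good Actions in a Finite Society

**Abstract**

Bala and Goyal showed that agents who learn from their neighbors' experience in a connected society end up with equal payoffs. This paper asks whether they ever stop changing their actions. We answer the question in their example with two Bernoulli actions, both of high quality, for every finite network of one-way or two-way links.

With probability one, either choices settle, or they follow a periodic orbit of an explicit deterministic queue and the number of switches up to time $t$ is of exact order $\log\log t$. We identify the limits and orbits that have positive probability; they depend only on the network. If every agent observes an even number of others, choices always settle. On a one-way ring with uniformly interior priors, the probability that everyone switches forever tends to one as the ring grows.

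Key Words: Social learning, conformism, diversity, fashion cycles, directed networks.

JEL Classification: C73, D83, D85.

## 1. Introduction

Competing brands, seeds or treatments are often about equally good. People who choose between them on the evidence favor the one they have seen succeed more often, and this tends to be the one their acquaintances use. The evidence never reveals a difference in quality, so the pattern of observation has to decide what happens in the long run.

Bala and Goyal (1996) study this situation in their Example 5.1. There are two actions with Bernoulli rewards. Each may be of high or low quality, and in fact both are high. Agents observe the trials of their neighbors, apply Bayes' rule to the outcomes, and choose myopically. Bala and Goyal show that public observation leads to conformism, while two weakly linked groups can keep different actions forever. In both cases choices come to rest. Their general theory, however, gives convergence only of beliefs and utilities, and it allows an agent to use several actions infinitely often. We stay with their example, allow an arbitrary finite network, and ask:

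- In which societies does everyone eventually stop switching?
- When switching goes on forever, how frequent is it and what pattern does it follow?

The answers turn on *balanced* agents, whose neighborhoods (themselves included) are evenly divided between the two actions. Such an agent receives good news about both actions at the same rate. If she becomes balanced at time $t$, she typically has a stock of evidence of order $t$ in favor of her current action, and chance takes until a time of order $t^2$ to erase it. She then switches, and in doing so she may make others balanced. Because the waiting times differ so much, agents switch in the order in which they became balanced. This defines a deterministic first-in, first-out queue.

Our main result is that the queue describes everything that can happen (Theorem 4.1). *Almost surely, either the society settles or it follows a cycle of the queue, and in the latter case the number of switches up to time $t$ is of order $\log\log t$.* Every cycle has positive probability, whatever the priors. So does settling on any profile in which each agent sides with a strict majority of her neighborhood.

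The hard part is to exclude faster oscillations, in which waves of adoption chase each other along one-way links. We show that every society has long pauses (Theorem 3.1). The proof runs $n+1$ copies of a society of $n$ agents, each copy slightly luckier with one action than the last. Repeated switching amplifies these small differences, until no agent can be switching in two copies during the same long interval. One copy is then motionless, and it is statistically close to the true process.

The main theorem gives exact conditions for settling and for conformism (Corollary 5.1). If every agent observes an even number of others, choices settle almost surely (Corollary 5.2). On a long ring where each agent observes one predecessor, and priors are uniformly interior, it is nearly certain that nobody ever settles (Proposition 5.1).

The closest earlier work is Section 5 of Bala and Goyal (1996) and its development in Bala and Goyal (2001), which contrast public information with societies divided into groups. The consensus theorems of Gale and Kariv (2003) and Rosenberg, Solan and Vieille (2009) hold up to indifference, and our results concern what happens under indifference. Mossel, Sly and Tamuz (2014) find perpetual switching under indifference in a different model, where agents infer private signals from actions. The rest points of our process are familiar from majority dynamics (Goles and Olivos, 1980) and from the cohesive sets of Morris (2000).

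Mathematically, the process is a noisy fictitious play in a coordination game. Fictitious play can cycle (Shapley, 1964; Foster and Young, 1998). With strategic complementarities and *smooth* responses, however, Hofbauer and Sandholm (2002) and Benaïm and Faure (2012) prove convergence to equilibria. They build on Hirsch's (1985) insight that oscillations of monotone systems are unstable. That insight also guides our Theorem 3.1, but their theorems do not apply: our responses are discontinuous, and even time averages can fail to converge. The repeated squaring of waiting times appears in Cruise and Wade's (2019) analysis of a critically loaded greedy server. Our use of an ordered chain of copies is in the spirit of Erdős (1945).

Section 2 sets out the model. Sections 3–5 contain the results and Section 6 concludes. The longer proofs are in the appendices.

## 2. The Model

**2.1 Preliminaries:** The two actions are labelled $+1$ and $-1$. An action of High type succeeds with probability $\pi\in(1/2,1)$, and one of Low type with probability $1-\pi$. Trials are independent given the types. An agent regards the two types as independent, and assigns probabilities $\mu,\nu\in(0,1)$ to actions $+1,-1$ being High. Priors may differ across agents. Her *score* is

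$$L=\log\frac{\mu(1-\nu)}{\nu(1-\mu)}\Big/\log\frac{\pi}{1-\pi},$$

and $|L|$ is her *margin*. She chooses $+1$ if $L>0$ and $-1$ if $L<0$. If $L=0$ she may follow any rule that depends on the past.

*Throughout the paper both actions are High*, and probabilities refer to this state. We write $m=2\pi-1$.

**2.2 The Social Structure:** The set of agents is $N=\{1,\dots,n\}$. Agent $i$ observes the trials of a set $N(i)$ that contains $i$. We assume neither symmetry nor connectedness. For a profile $\sigma\in\{-1,+1\}^N$ let

$$d_i(\sigma)=\sum_{j\in N(i)}\sigma_j .$$

Agent $i$ is *balanced* at $\sigma$ if $d_i(\sigma)=0$. The profile is *stable* if $\sigma_id_i(\sigma)\ge0$ for all $i$. It is *strictly stable* if, in addition, nobody is balanced.

**2.3 The Dynamics of the Model:** Dates are $t=0,1,\dots$, and $\sigma(t)$ is the profile chosen at date $t$. Let $\xi_j(t)=\sigma_j(t)$ if $j$'s trial succeeds and $\xi_j(t)=-\sigma_j(t)$ otherwise. As in Bala and Goyal, agents learn from outcomes and draw no inference from choices. Bayes' rule then reads

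$$L_i(t+1)=L_i(t)+\sum_{j\in N(i)}\xi_j(t).$$

Given the history $\mathcal F_t$ before date $t$, the signs $\xi_j(t)$ are independent with means $m\sigma_j(t)$. In particular, every finite sequence of sign vectors has positive probability. Put $W_j(t)=\sum_{s<t}(\xi_j(s)-m\sigma_j(s))$ and $M_i=\sum_{j\in N(i)}W_j$. Then

$$L_i(t)=L_i(0)+m\sum_{s<t}d_i(\sigma(s))+M_i(t).\tag{2.1}$$

The martingale $M_i$ has increments bounded by $2|N(i)|$, with conditional variance $|N(i)|(1-m^2)$. We call $md_i(\sigma(t))$ the *drift* of agent $i$.

Let $S(t)$ be the total number of changes of action up to date $t$. The society *settles* if $S(t)$ is bounded.

## 3. Pauses

Suppose agents sit on a ring and each observes four predecessors. A boundary between long arcs of opposite actions cannot stay put, since the first agent of an arc is outnumbered. One might expect two boundaries to chase each other forever without rest. Our first result rules out such behavior on every network.

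**Theorem 3.1** ▷ *For every integer $\Lambda\ge2$ there is $c>0$, depending only on $n$, $\pi$ and $\Lambda$, with the following property. For every $T$ and all sufficiently large $\tau$,*

$$\mathrm P\big(\sigma(t)\text{ is constant on }[\tau,\Lambda\tau]\ \big|\ \mathcal F_T\big)\ge c .$$

The proof is in Appendix A. It compares two copies of the society, one with slightly more luck in favor of $+1$. An agent moves to $+1$ earlier in the luckier copy, and leaves $+1$ later. We show that this lag grows faster than time itself. If one agent's lag were too short, a neighbor would recently have had a lag almost as short, and so on backwards. Within $n$ steps some agent appears twice. But the evidence she collected during her earlier lag would have lengthened her later one.

## 4. Long Run Behavior

A pause need not be permanent. We explain why informally before stating the theorem.

**Example 4.1:** The *one-way ring* has $n\ge3$ and $N(i)=\{i-1,i\}$, with indices modulo $n$. Suppose that only agent 1 chooses $+1$. Agents 1 and 2 are balanced, so their scores have no drift. If agent 2 has much the smaller margin, her score reaches zero first. She adopts $+1$, and her drift becomes positive. Agent 3 is now balanced, but has been accumulating evidence all the while, so agent 1 is the next to switch. Then only agent 2 chooses $+1$, and the original situation has moved one place around the ring.

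In general, let $\sigma$ be stable and let $B$ be a set of balanced agents with a common action. Let the members of $B$ change action. Then, one at a time and for as long as possible, let an agent adopt their new action if a strict majority of her neighborhood takes it. Call the result $\sigma^*$. If $B$ is empty, put $\sigma^*=\sigma$.

**Lemma 4.1** ▷ *The profile $\sigma^*$ does not depend on the order of moves, and it is stable. No agent who changed is balanced at $\sigma^*$. An agent who is balanced at $\sigma^*$ but not at $\sigma$ takes the old action of $B$ in both profiles.*

**Proof:** Suppose $B$ moves to $+1$. Each $d_i$ can only rise, so a move that becomes available stays available and the order is immaterial. Agents who changed have $d_i(\sigma^*)\ge2$. Agents with $\sigma_i=+1$ have $d_i(\sigma^*)\ge d_i(\sigma)\ge0$. The remaining agents have $d_i(\sigma^*)\le0$. All the claims follow. □

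A *queue* $(\sigma;B_1,\dots,B_r)$, with $r\ge1$, consists of a stable profile and an ordered partition of its balanced agents into blocks. The members of a block take a common action, and blocks may be empty. The *successor* of a queue is formed in three steps:

1. Replace $\sigma$ by the profile $\sigma^*$ obtained from $B=B_1$.
2. Remove $B_1$, and delete from the other blocks all agents who are no longer balanced.
3. Append the newly balanced agents as the last block.

By Lemma 4.1 the successor is a queue with $r$ blocks. A *cycle* is a periodic sequence of successive queues whose blocks are all non-empty. Cycles depend only on the network.

Let $\sigma^1,\sigma^2,\dots$ be the successive profiles of a cycle with $r$ blocks, starting anywhere in it. The society *follows* this cycle if there are dates $s_1<a_1<s_2<a_2<\cdots$ such that

- $\sigma(t)=\sigma^k$ on $[s_k,a_k]$, and during $[a_k,s_{k+1}]$ only agents with $\sigma_i^k\ne\sigma_i^{k+1}$ switch;
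- $a_k/s_k\to\infty$ and $\log_2\log s_k=k/r+O(1)$.

**Theorem 4.1** ▷ *Consider any finite society in the model of Section 2, with any interior priors.*

*(a) With probability one, the society either settles on a strictly stable profile or follows a cycle.*

*(b) Almost surely on the event that it does not settle,*

$$0<\liminf_{t\to\infty}\frac{S(t)}{\log\log t}\le\limsup_{t\to\infty}\frac{S(t)}{\log\log t}<\infty .$$

*(c) Each strictly stable profile is the limit with positive probability, and each cycle is followed with positive probability.*

The proof has three stages. Appendix B shows that the random process carries out one move of the queue with high probability, provided the margins of different blocks are far apart. Appendix C shows that squaring drives the margins further apart, so the probabilities of error are summable. It then uses Theorem 3.1 to reach such a configuration from any history, with probability bounded below. Lévy's zero–one law completes the argument.

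Since $a_k/s_k\to\infty$, each phase of a cycle eventually dwarfs all previous history. For an agent who keeps switching, the fraction of time spent on action $+1$ has lower limit 0 and upper limit 1.

## 5. Conformism, Diversity and Fashion

Following Bala and Goyal, we speak of *conformism* if, with probability one, the society settles on a unanimous profile. Parts (a) and (c) of Theorem 4.1 give the following.

**Corollary 5.1** ▷ *A finite society settles with probability one if and only if it has no cycle. It exhibits conformism if and only if it has no cycle and every strictly stable profile is unanimous. Neither property depends on $\pi$ or on the priors.*

For instance, Bala and Goyal consider two cliques of $k+1$ agents, in which $\eta$ members of each clique are linked to $\eta$ members of the other. Their Proposition 5.1 gives diversity when $k-\eta+1>\eta/(2\pi-1)$, and their Proposition 5.2 gives conformism when $\eta=k+1$. The profile in which the cliques disagree is strictly stable whenever $\eta\le k$. Permanent diversity therefore has positive probability in all the remaining cases.

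**Corollary 5.2** ▷ *A finite society in which every agent observes an even number of other agents settles with probability one.*

**Proof:** Every $d_i(\sigma)$ is odd, so nobody is ever balanced and there is no cycle. □

A cycle also needs some one-way link. If all links are mutual, each move in the definition of $\sigma^*$ raises the number of links whose ends agree, as in the usual potential argument for majority dynamics.

On the one-way ring, the two moves of Example 4.1 rotate the queue by one place, so they generate a cycle with $r=2$. Three agents therefore suffice for perpetual switching. On a long ring it is the typical outcome.

**Proposition 5.1** ▷ *Fix $\pi$ and $\bar L$. On the one-way ring with $|L_i(0)|\le\bar L$ for all $i$, the probability that every agent takes each action infinitely often tends to one as $n\to\infty$.*

The proof is in Appendix D. If each agent also observes a second predecessor, this probability falls to zero, by Corollary 5.2.

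## 6. Concluding Remarks

Besides conformism and lasting diversity, learning from neighbors admits a third outcome: fashions that recur in a fixed order at doubly exponential dates. They need no taste for novelty and no change in the environment. For two high-quality Bernoulli actions in a finite society, Theorem 4.1 shows that there is no fourth outcome.

The proof uses both the order structure of a two-action problem and the finiteness of $N$. We do not know what replaces the queue when there are three equally good actions or infinitely many agents. Nor do we know how hard it is to decide whether a given network has a cycle.

## Appendix A

**Proof of Theorem 3.1:** Condition on $\mathcal F_T$. Put

$$C_0=96n^3,\qquad \gamma=\tfrac12C_0^{-n-1}(4n)^{-2n},\qquad \Lambda_1=1+2\Lambda^2,$$

and, for large $\tau$,

$$T_0=\tau^\gamma,\qquad \epsilon(t)=\Lambda(t/\tau)^\gamma,\qquad \beta(t)=(t/\tau)^{\gamma/3}\sqrt t,\qquad h(t)=\beta(t+1)-\beta(t).$$

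On $[T_0,\Lambda\tau]$ we have $\epsilon\le\Lambda^2$ and $\beta\ge\tau^{\gamma/6}$. Concavity gives $0\le h(t)\le\beta(t+1)/(t+1)$. Hence $h\to0$ uniformly as $\tau\to\infty$, and $\sum_{t<\Lambda\tau}h(t)^2\le2\Lambda/\gamma$.

*Step 1: The copies.* Let $\kappa_0=0$ and $\kappa_{v+1}=\Lambda_1\kappa_v+C_1+\Lambda_1+1$, where $C_1=C_1(n,\Lambda)$ is chosen in Step 2. We continue the given history in $n+1$ ways, indexed by $v=0,\dots,n$. In copy $v$, all signs $\xi_j$ equal $+1$ for $v$ periods and then $-1$ for $n-v$ periods.

We now reset the clock to 0. This shift is harmless, since we may prove the result with $2\Lambda$ in place of $\Lambda$. From then on, copy $v$ has $\xi_j(t)=+1$ exactly when

$$U_j(t)\le\tfrac12\big(1+m\sigma_j(t)+\kappa_vh(t)\big).$$

Here $\sigma$ is that copy's own profile, and the $U_j(t)$ are independent uniform variables shared by all copies. By induction on $t$, scores are strictly increasing in $v$, and actions and signs are weakly increasing in $v$. In copy $v$,

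$$L_i(t)=L_i(0)+mX_i(t)+|N(i)|\kappa_v\beta(t)+M_i(t),\qquad X_i(t)=\sum_{s<t}d_i(\sigma(s)),\tag{A.1}$$

where $M_i$ is a martingale with increments bounded by $2n$.

In Steps 2–4, unprimed symbols refer to a copy $v$ and primed symbols to copy $v+1$. Let $Z_k(t)$ be the number of dates $s<t$ with $\sigma_k(s)\ne\sigma_k'(s)$. Sums over $k$ run over the neighborhood of the agent in question.

*Step 2: Bounds on the noise.* For large $\tau$, the following inequalities hold together with probability at least $1/2$. They are asserted for all copies (adjacent pairs in (A.4)), all $i$, and all $T_0\le a\le b\le\Lambda\tau$ with $b-a\le2a\epsilon(a)$:

$$|M_i(a)|\le ma/4,\tag{A.2}$$

$$|M_i(b)-M_i(a)|+2\epsilon(a)|M_i(a)|\le C_1\beta(a),\tag{A.3}$$

$$M_i'(a)-M_i(a)\ge-\frac{2m\gamma}{\Lambda_1}\sum_kZ_k(a)-\beta(a).\tag{A.4}$$

Azuma's inequality gives (A.2) with probability tending to one.

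For (A.3), take $a\in(A,2A]$ with $A=2^{-l}\Lambda\tau\ge T_0/2$ and $l\ge1$. Put $\rho=(A/\tau)^\gamma$. Then $\epsilon(a)\le2\Lambda\rho$, $\beta(a)\ge\rho^{1/3}\sqrt A$ and $\rho A\ge1$. Each interval $[a,b]$ lies in one of $O(1+1/\rho)$ fixed intervals of length $O(\rho A)$. By the maximal form of Azuma's inequality, (A.3) fails in this range with probability

$$O\big((1+1/\rho)\exp(-c'C_1^2\rho^{-1/3})\big),$$

with constants that depend only on $n$ and $\Lambda$. Since $\rho=\Lambda^\gamma2^{-\gamma l}$, the sum over $l$, agents and copies is below $1/4$ for a suitable $C_1$.

For (A.4), note that $I(t)=(\xi_k'(t)-\xi_k(t))/2$ is a Bernoulli variable with conditional mean

$$p(t)=m\mathbf 1\{\sigma_k(t)\ne\sigma_k'(t)\}+(\kappa_{v+1}-\kappa_v)h(t)/2 .$$

For $\theta>0$, the process $\exp\sum_{s<t}[\theta(p(s)-I(s))-\theta^2p(s)/2]$ is a supermartingale. So, except with probability $\tau^{-\theta}$, we have $\sum_{s<t}(p-I)\le\frac\theta2\sum_{s<t}p+\log\tau$ for all $t$. Summing over $k$ gives

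$$M_i'(a)-M_i(a)\ge-\theta m\sum_kZ_k(a)-\tfrac12\theta n\kappa_n\beta(a)-2n\log\tau .$$

Taking $\theta=\min\{2\gamma/\Lambda_1,\,1/(n\kappa_n)\}$ yields (A.4).

We assume (A.2)–(A.4) in Steps 3 and 4, which are deterministic.

*Step 3: Crossings.* A *crossing* is a triple $(j,a,b)$, with $1\le a\le b\le\Lambda\tau$, such that agent $j$ takes one action in both copies at date $a-1$, takes the other action in both copies at date $b$, and differs between the copies on $[a,b)$. It is *upward* if it ends at $+1$. Its *size* is

$$q=\frac{b-a}{a\epsilon(a)}.$$

If $\sigma_j(t_1)=+1$ and $\sigma_j'(t_2)=-1$, then $j$ has a crossing with $\min(t_1,t_2)<a\le b\le\max(t_1,t_2)$.

An upward crossing has $L_j'(a)\le n$ and $L_j(b)\ge0$. A downward crossing has $L_j(a)\ge-n$ and $L_j'(b)\le0$. For $a\ge T_0$, (A.1) and (A.4) give $L_j'(a)-L_j(a)\ge\beta(a)$, so in both cases $n(b-a)\ge\beta(a)-n$. Also $a\epsilon(a)/\beta(a)\to0$ uniformly for $a\le T_0\log\tau$. Therefore

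$$q\ge1\quad\text{whenever }T_0\le a\le T_0\log\tau.\tag{A.5}$$

We claim that an upward crossing with $a\ge T_0$ and $q\le2$ satisfies

$$X_j'(a)<a/2,\qquad X_j(b)-\lambda X_j'(a)+2\gamma\sum_kZ_k(a)>0\quad\text{for }\lambda\in\{1,b/a\}.\tag{A.6}$$

The first inequality follows from $L_j'(a)\le n$, (A.1), (A.2) and $\beta(a)=o(a)$. For the second, expand $L_j(b)-\lambda L_j'(a)\ge-\lambda n$ by (A.1).

- The initial scores contribute $O(1)$.
- Since $\lambda\le\Lambda_1$ and $\beta(a)\le\beta(b)\le\Lambda_1\beta(a)$, the terms in $\beta$ contribute at most $-(C_1+\Lambda_1+1)\beta(a)$.
- The martingales contribute $[M_j(b)-\lambda M_j(a)]-\lambda[M_j'(a)-M_j(a)]$, which is at most $(C_1+\Lambda_1)\beta(a)+2m\gamma\sum_kZ_k(a)$.

As $\beta(a)\ge\tau^{\gamma/6}$, the claim follows.

For a downward crossing, expand $\lambda L_j(a)-L_j'(b)\ge-\lambda n$ instead. The martingale part is $-[M_j'(b)-\lambda M_j'(a)]-\lambda[M_j'(a)-M_j(a)]$, and the same bounds apply. We obtain (A.6) with $(\sigma,\sigma')$ replaced by $(-\sigma',-\sigma)$. This replacement preserves $Z$ and turns downward crossings into upward ones. So it is enough to argue below for upward crossings.

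*Step 4: Every crossing with $a\ge T_0$ has size at least 1.* Suppose not, and take a counterexample $(j_0,a_0,b_0)$ with $b_0$ least. By (A.5), $a_0>T_0\log\tau$.

Call $(j,a,b)$ *innermost* if there is no crossing $(k,\hat a,\hat b)$ with $\hat a\ge a$ and $\hat b<b$. Such an inner crossing has no greater size than the outer one. Thus our counterexample is innermost. Moreover, any crossing can be replaced by an innermost one that starts no earlier, ends no later and has no greater size.

**Lemma A.1** ▷ *Let $(j,a,b)$ be innermost, with $a\ge T_0/\gamma$, $b\le b_0$ and size at most $1+\delta$, where $\gamma\le\delta\le1$. Then*

*(i) $Z_j(a)\le C_0\,\delta\,a\epsilon(a)$;*

*(ii) some crossing starts at or after $a/(4n)$, ends before $b$, and has size at most $1+C_0\delta$.*

**Proof:** Take the crossing to be upward. Let $J$ be the set of $k\in N(j)$ with $\sigma_k(t)=+1$ for some $t\in[a,b)$. Note that $j\notin J$.

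Because the crossing is innermost, each $k\in J$ has $\sigma_k'=+1$ throughout $[a-1,b)$. Let $\alpha_k<a$ be the first date of this run of $+1$'s. If $\alpha_k>0$, a crossing of $k$ starts at $\alpha_k$ and ends before $b$. Denote its size by $q_k$. The choice of $b_0$ gives $q_k\ge1$ whenever $\alpha_k\ge T_0$.

With $\lambda=1$, (A.6) says that $\sum_{a\le t<b}d_j(\sigma(t))>2(1-\gamma)\sum_kZ_k(a)\ge0$. So $J$ is a strict majority of $N(j)$. If every $k\in J$ had $\alpha_k<a/(4n)$, then $X_j'(a)\ge a-2\sum_{k\in J}\alpha_k\ge a/2$, contrary to (A.6). Hence some $k^*\in J$ has $\alpha_{k^*}\ge a/(4n)\ge T_0$.

With $\lambda=b/a$, (A.6) says that $\sum_k\Phi_k>0$, where

$$\Phi_k=\tfrac12\Big(\sum_{t<b}\sigma_k(t)-\lambda\sum_{t<a}\sigma_k'(t)\Big)+\gamma Z_k(a).$$

If $k\notin J$, let $V$ count the dates $t<a$ with $\sigma_k(t)=+1$. Then

$$\Phi_k=-(\lambda-1)V-(\lambda-\gamma)Z_k(a)\le-Z_k(a)/2 .\tag{A.7}$$

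If $k\in J$, let $V\le\alpha_k$ count the dates $t<a$ with $\sigma_k'(t)=-1$. Then

$$\Phi_k=(\lambda-1)V-Z_k(b)+\gamma Z_k(a)\le(1+\delta)\epsilon(a)\alpha_k-(1-\gamma)Z_k(b).$$

When $\alpha_k<T_0$ this is at most $2\gamma a\epsilon(a)$. Otherwise put $x=\alpha_k/a\in(0,1)$. The crossing of $k$ gives $Z_k(b)\ge q_kx^{1+\gamma}a\epsilon(a)$. Since $x-x^{1+\gamma}\le\gamma x\log(1/x)\le\gamma$,

$$\frac{\Phi_k}{a\epsilon(a)}\le(1+\delta)x-(1-\gamma)q_kx^{1+\gamma}\le3\delta-\tfrac12(q_k-1)x^2.\tag{A.8}$$

So every $\Phi_k$ is at most $3\delta a\epsilon(a)$, while their sum is positive. Now (A.7) for $k=j$ gives $Z_j(a)\le6n\delta a\epsilon(a)$. Likewise (A.8) for $k=k^*$ gives $q_{k^*}-1\le6n\delta(4n)^2=C_0\delta$. □

Starting from the counterexample, apply part (ii) $n$ times, passing to an innermost crossing each time. We obtain innermost crossings $(j_l,a_l,b_l)$, $l=0,\dots,n$, of sizes at most $1+C_0^l\gamma$, with $b_{l+1}<b_l$ and $a_{l+1}\ge a_l/(4n)$. For large $\tau$ they all have $a_l\ge T_0/\gamma$, so the lemma applies to each.

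Two of them, with indices $l<l'$, belong to the same agent. Crossing $l'$ then ends before $a_l$, and its size is at least 1. Hence

$$Z_{j_l}(a_l)\ge a_{l'}\epsilon(a_{l'})\ge(4n)^{-2n}a_l\epsilon(a_l).$$

Part (i) bounds the same quantity by $C_0^{n+1}\gamma\,a_l\epsilon(a_l)$, which is half as large. This contradiction completes Step 4.

*Step 5: Conclusion.* A crossing with $\tau<a\le b\le\Lambda\tau$ would have size below 1, so there is none. Thus an agent who takes $+1$ at some date of $[\tau,\Lambda\tau]$ in one copy takes $+1$ throughout that interval in all higher copies. Each agent therefore switches within the interval in at most one copy.

There are $n$ agents and $n+1$ copies, so some copy has no switch in the interval. Let $E$ be the set of paths with no such switch, and let $\mathrm Q_v$ be the law of copy $v$ up to date $\Lambda\tau$. By Step 2, $\mathrm Q_v(E)\ge1/(2n+2)$ for some $v$.

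Changing the mean of a sign from $\pm m$ by an amount $y$ gives a likelihood ratio with second moment $1+y^2/(1-m^2)$. Prescribing a sign gives second moment at most $1/(1-\pi)$. Hence

$$\mathrm E\Big[\Big(\frac{d\mathrm Q_v}{d\mathrm P}\Big)^2\Big]\le(1-\pi)^{-n^2}\exp\Big(\frac{2n\kappa_n^2\Lambda}{\gamma(1-m^2)}\Big)\equiv D .$$

The Cauchy–Schwarz inequality gives $\mathrm P(E)\ge(2n+2)^{-2}/D$. □

## Appendix B

In this appendix and the next, $K$ is a large integer, and "large" depends only on $n$ and $\pi$.

The society is *at rest* at date $s$ if $\sigma(s)$ is stable, $s\ge\max_i|L_i(0)|$, and every unbalanced agent has margin at least $ms/2$. In that case $|L_i(t)|\le2nt$ for all $t\ge s$.

Suppose the society is at rest at $s$ with profile $\sigma$. Let $B$ be a possibly empty set of balanced agents with a common action, and let $\sigma^*$ be as in Lemma 4.1. Let $0<\ell\le u$ be such that the margins in $B$ lie in $[\ell,u]$. Put $a=s+\lfloor\ell^2/K\rfloor$ and $s'=\lceil K^4u^2\rceil$, and assume

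$$\ell\le s\le u^2,\qquad a\ge K^{20}u.\tag{B.1}$$

Since $a\le2u^2$, this forces $u\ge K^{20}/2$. We call $[s,s']$ a *wave*, and say that it *succeeds* if the following hold.

**(W1)** Nobody switches during $[s,a]$, only agents with $\sigma_i\ne\sigma_i^*$ switch during $[a,s']$, and the society is at rest at $s'$ with profile $\sigma^*$.

**(W2)** The margin of an agent balanced at both $\sigma$ and $\sigma^*$ changes by a factor within $1\pm K^{-2}$. Newly balanced agents have margins in $[a/K,\,K^6u^2]$ at date $s'$.

**(W3)** An agent with $\sigma_i\ne\sigma_i^*$ has $\sigma_i(t)d_i(\sigma(t))\ge2$ whenever she takes action $\sigma_i^*$ during the wave.

**Lemma B.1** ▷ *(a) If all balanced agents outside $B$ have margins at least $K^{20}u$, the wave succeeds with conditional probability at least $1-C/K$, where $C=C(n,\pi)$.*

*(b) Suppose instead that $B$ takes action $-1$, that a set $B^+$ of balanced agents takes action $+1$ with margins in $[\ell,u]$, and that all other balanced agents have margins at least $K^{20}u$. For members of $B^+$ who remain balanced, replace (W2) by the requirement that their final margins lie in $[K^{17}u,K^{18}u]$. For every $H$ there is $c(K,H)>0$ such that, if $\ell\ge u/H$ and $u$ is large enough in terms of $K$ and $H$, the wave succeeds with conditional probability at least $c(K,H)$.*

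**Proof:** By symmetry let $B$ take action $-1$. In case (a) put $B^+=\emptyset$. Write $Y_i(t)=M_i(t)-M_i(s)$, $\zeta=K^{18}u$ and $b=s+\lceil K^3u^2\rceil$. Note that $K^2\zeta\le a\le b$. Consider three conditions:

- (N1) $|Y_i|\le m\ell/4$ on $[s,a]$, for all $i$.
- (N2) $|Y_i|\le\zeta$ on $[s,s']$, for all $i$.
- (N3) Members of $B$ take $+1$ throughout $[b,s']$, and members of $B^+$ take $+1$ throughout $[s,s']$.

*Step 1: These conditions imply (W1) and (W2).* By (2.1) and (N1), nobody switches during $[s,a]$. At date $a$, unbalanced agents have margins at least $ma/4$. All agents outside $B\cup B^+$ then have margins at least $mK^2\zeta/4$.

While $\sigma\le\sigma(t)\le\sigma^*$, agents with $\sigma_i=+1$ have non-negative drift, and agents with $\sigma_i^*=-1$ have non-positive drift. The noise after date $a$ is at most $2\zeta$, so none of these agents switches; for $B^+$ this is part of (N3). By induction,

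$$\sigma\le\sigma(t)\le\sigma^*\quad\text{on }[s,s'].\tag{B.2}$$

Suppose $d_i(\sigma(\cdot))\ge1$ on $[t,s']$, where $t\ge b$. With $C_2=(4n+6)/m$,

$$L_i(t')\ge-2nt+m(t'-t)-2\zeta\ge mt'/2\qquad\text{for }C_2t\le t'\le s'.$$

Start from (N3), and apply this to the agents in the order in which they move in the definition of $\sigma^*$. We find that $\sigma(t)=\sigma^*$ on $[C_2^nb,s']$. Since $s'\ge C_2^{n+1}b$, one more application, with either sign, shows that the society is at rest at $s'$. This proves (W1).

By (B.2), an agent balanced at both $\sigma$ and $\sigma^*$ has zero drift throughout, so her score changes by $Y_i(s')$. A newly balanced agent has $L_i(a)\le-ma/4$ and non-positive drift. Her final margin therefore lies between $ma/4-2\zeta\ge a/K$ and $2ns'\le K^6u^2$. This proves (W2) outside $B^+$.

*Step 2: They imply (W3).* For an agent with $\sigma_i\ne\sigma_i^*$, let $t_i$ be the first date in the wave at which she takes $+1$. We show by induction in the order of the $t_i$ that

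$$d_i(\sigma(t))\ge1+\sigma_i(t)\quad\text{on }[t_i,s'].\tag{B.3}$$

For $i\in B$ this holds on the whole wave, by (B.2).

If (B.3) holds for an agent $k$, then from $t_k$ on her drift is at least $2m$ when she takes $+1$ and is non-negative otherwise. By (N2), all but at most $\zeta/m$ of her dates at $+1$ belong to her final run, which lasts until $s'$.

Now let $i\notin B$. Her score rises by at least $mK^2\zeta/4$ between $a$ and $t_i$. So $d_i(\sigma(t))>0$ at no fewer than $(mK^2\zeta/4-2\zeta)/(mn)>n\zeta/m$ dates $t\in[a,t_i)$. At one of these dates, every agent taking $+1$ keeps that action until $s'$. From then on the neighbors of $i$ other than herself contribute at least 2 to $d_i$. This proves (B.3), and hence (W3).

*Step 3: Probabilities in case (a).* By Kolmogorov's inequality, (N1) and (N2) fail with probability $O(1/K)$. These two conditions alone give (B.2).

Let $j\in B$. By optional stopping, $Y_j$ leaves $(-Ku,2u)$ downward with probability $O(1/K)$, and its expected exit time is $O(K^2u^2)$. So, except with probability $O(1/K)$, it first reaches $2u$ or more at a date $t^*\le b$. Then $L_j(t^*)\ge u$.

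While $j$ takes $+1$ her drift is at least $2m$. She can therefore return to $-1$ only if $Y_j(t^*+v)-Y_j(t^*)\le-u-2mv$ for some $v\ge1$. By Azuma's inequality this has probability at most

$$\sum_{v\ge1}\exp\big(-(u+2mv)^2/(8n^2v)\big),$$

which is exponentially small in $u$ and hence $O(1/K)$. This gives (N3).

*Step 4: Probabilities in case (b).* Let $f$ be zero until $s+u^2$, rise linearly to $2K^{17}u$ at $s+2u^2$, and stay constant afterwards. Consider the event that

$$|W_k(t)-W_k(s)-f(t)|<\frac{mu}{4nH}\qquad\text{for all }k\in N,\ s\le t\le s+2K^4u^2 .$$

The vector martingale $W$ has bounded increments with conditional covariance $(1-m^2)I$. By the martingale invariance principle (Ethier and Kurtz, 1986, Theorem 7.1.4), $(W(s+\lfloor u^2\,\cdot\rfloor)-W(s))/u$ converges in law, as $u\to\infty$, to Brownian motion with this covariance. The convergence holds along any sequence of starting histories. After rescaling, the event is a fixed open tube around a continuous path. Its probability is therefore bounded below for large $u$.

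On this event $Y_i$ stays within $m\ell/4$ of $|N(i)|f$. This gives (N1) and (N2). Since $Y_i\ge-m\ell/4$, the induction leading to (B.2) also keeps $B^+$ at $+1$. Members of $B$ have non-negative drift, so their scores are at least $2K^{17}u-2u>0$ from $b$ on. Thus (N3) holds. Finally, members of $B^+$ who remain balanced have zero drift, so their final margins lie in $[K^{17}u,K^{18}u]$. □

## Appendix C

Let $(\sigma;B_1,\dots,B_r)$ be a queue with $r\le2n+2$. The society is *aligned* with it at date $s$ if it is at rest with profile $\sigma$, and there are numbers $0<\ell_k\le u_k$ such that the margins in $B_k$ lie in $[2\ell_k,u_k/2]$ and

$$\ell_{k+1}\ge K^{24}u_k\ \ (k<r),\qquad \ell_1^2\ge K^{24}u_r,\qquad \ell_r\le s\le u_1^2.\tag{C.1}$$

We take $K$ so large that a product of at most $2n+2$ factors within $1\pm K^{-2}$ lies in $[1/2,2]$.

**Lemma C.1** ▷ *If the society is aligned with a queue, then with conditional probability at least $1/2$ it passes through all the successors of that queue in successful waves. Almost surely on this event, the conclusions of Theorem 4.1(a) and (b) hold.*

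**Proof:** *Step 1: A timetable.* Put $K_k=k^2K$, and extend the two sequences by

$$\ell_{k+r}=\ell_k^2/K_k^3,\qquad u_{k+r}=K_k^7u_k^2 .$$

Let $\Gamma_k=\ell_{k+1}/u_k$. For $k\le r$, (C.1) gives $\Gamma_k\ge K^{21}\ge K_k^{20}$. If $\Gamma_k\ge K_k^{20}$, then

$$\Gamma_{k+r}=\frac{\Gamma_k^2}{K_{k+1}^3K_k^7}\ge\frac{K_k^{30}}{64}\ge K_{k+r}^{20}.$$

So $\Gamma_k\ge K_k^{20}$ for all $k$.

Wave $k$ uses the block at the front of the queue and the parameters $K_k,\ell_k,u_k$. It runs from $s_k$ to $s_{k+1}=\lceil K_k^4u_k^2\rceil$, where $s_1=s$, and it has $a_k=s_k+\lfloor\ell_k^2/K_k\rfloor$. Condition (B.1) holds for three reasons.

- We have $\ell_k\le s\le s_k$ for $k\le r$, and $\ell_k\le u_{k-r}^2\le s_k$ for $k>r$.
- We have $s_k\le u_k^2$, by (C.1) for $k=1$ and by the bound on $\Gamma_{k-1}$ for $k>1$.
- We have $a_k\ge\ell_k^2/K_k\ge\ell_{k+r}\ge\ell_{k+1}\ge K_k^{20}u_k$.

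Suppose that the waves so far have succeeded. By (W2), the block created in wave $k$ has margins in $[2\ell_{k+r},u_{k+r}/2]$. Every block waits for fewer than $r$ waves, so the block due in wave $k$ keeps its margins in $[\ell_k,u_k]$. The blocks behind it have margins at least $\ell_{k+1}\ge K_k^{20}u_k$. Lemma B.1(a) therefore applies at each stage, and all waves succeed with probability at least $1-\sum_kC/K_k\ge1/2$.

*Step 2: The long run.* From $\log u_{k+r}=2\log u_k+7\log K_k$ we see that $\log u_k$ is of exact order $2^{k/r}$. Hence $\log_2\log s_k=k/r+O(1)$. Also

$$a_k/s_k\ge\Gamma_{k-1}^2/(2K_kK_{k-1}^4)\to\infty.$$

An empty block stays empty, and on reaching the front it is replaced by another empty block. So the number of non-empty blocks is eventually a constant $r'$.

If $r'=0$, the profile is strictly stable and (W1) allows no further switch. If $r'>0$, discard the empty blocks and their waves, in which nobody switches. What remains is a sequence of successive queues with $r'$ non-empty blocks. There are finitely many such queues, so the sequence is eventually a cycle. Its $k$-th wave has original index $kr/r'+O(1)$. Thus the society follows this cycle.

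*Step 3: Counting switches.* The number of waves completed by date $t$ is $r\log_2\log t+O(1)$. Each wave with a non-empty front block contains a switch. This gives the lower bound in (b).

For the upper bound, fix $i$ and a stopping time $t$. There is a constant $c_0>0$ such that, with conditional probability at least $c_0$,

$$\sigma_i(t)\big(M_i(t+v)-M_i(t)\big)>-2mv\quad\text{for all }v\ge1.\tag{C.2}$$

To see this, prescribe $\xi_j=\sigma_i(t)$ for all $j$ during a large fixed number of periods, and then apply Azuma's inequality with a union bound over $v$.

Call a run of one action a *false start* if $\sigma_id_i\ge2$ throughout the run and it nevertheless ends within the wave in which it began. A run that begins at a date satisfying (C.2) is not a false start. Consider the runs of agent $i$ at her new action in wave $k$. Let $R_{i,k}$ be the largest $l$ such that the first $l$ of them are false starts, with $R_{i,k}=0$ if she is not due to change. Then $R_{i,k}$ is known at date $s_{k+1}$, and

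$$\mathrm P(R_{i,k}\ge l\mid\mathcal F_{s_k})\le(1-c_0)^l .$$

A Chernoff bound and the Borel–Cantelli lemma give $\sum_{k\le k'}R_{i,k}=O(k')$ almost surely. By (W1) and (W3), agent $i$ switches at most $2R_{i,k}+1$ times in a successful wave $k$. The upper bound follows. □

**Proof of Theorem 4.1(a) and (b):** We show that, given any $\mathcal F_T$, the society later becomes aligned with some queue, with probability bounded below by a constant depending only on $n$ and $\pi$.

*Step 1: Coming to rest.* Apply Theorem 3.1 with $\Lambda=K^{40}$. Take $\tau$ large and put $s=\Lambda\tau$. The profile is constant on $[\tau,s]$ with probability at least $c$. With probability tending to one, $|M_i(s)-M_i(\tau)|\le\tau$ for all $i$. When both events occur, (2.1) gives

$$|L_i(s)-m(s-\tau)d_i(\sigma(s))|\le3n\tau .$$

So the society is at rest at $s$, and balanced agents have margins at most $3n\tau$.

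During the pause, the scores coincide with those of a process whose profile is frozen at $\sigma(\tau)$. That process has independent increments. By the Berry–Esseen theorem, the probability that the pause occurs and some margin at date $s$ is below $\delta\sqrt s$ is $O(\delta)+o(1)$. Fix a small $\delta\in(0,1)$. Then, with probability at least $c/2$, the society is at rest at $s$ and all balanced agents have margins in $[\delta\sqrt s,3n\tau]$.

*Step 2: Sorting.* List in increasing order the number $\sqrt s$ and the numbers $\max\{\sqrt s,|L_i(s)|\}$ for balanced $i$. Cut the list wherever two consecutive terms have ratio above $K^{40}$. This gives $g\le n+1$ groups. Let $w_p$ and $v_p$ be the smallest and largest numbers in group $p$, so that $v_p\le K^{40n}w_p$.

We run $r=2g$ consecutive waves, all with parameter $K$. An agent leaves her group as soon as a wave leaves her unbalanced.

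- Wave $2p-1$ is of type (b) in Lemma B.1. The sets $B$ and $B^+$ are the remaining members of group $p$ with actions $-1$ and $+1$. We take $u_{2p-1}=2v_p$ and $\ell_{2p-1}=w_p/2$, except that $\ell_1=\delta\sqrt s$. We take $H=4K^{40n}/\delta$.
- Wave $2p$ is of type (a). The set $B$ is what remains of $B^+$, with $\ell_{2p}=K^{17}u_{2p-1}$ and $u_{2p}=K^{18}u_{2p-1}$.

We check the hypotheses of wave $k$, given that the earlier waves succeeded. By construction,

$$u_1^2\ge s,\qquad \ell_{k+1}\ge K^{17}u_k,\qquad K^{20}u_k\le6nK^{38}\tau\le s/(2K).$$

These inequalities imply (B.1). By (W2), the margins in the current group $p$ lie in $[\ell_k,u_k]$. Later groups have margins at least $w_{p+1}/2\ge K^{20}u_{2p}$. Agents who became balanced in an earlier wave have margins at least $s/(2K)\ge K^{20}u_k$. Finally, $u_k\ge\sqrt s$ is as large as we wish. So all $r$ waves succeed with probability bounded below.

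*Step 3: Alignment.* The last wave ends at $s''=\lceil K^4u_r^2\rceil$, and by then all the groups are empty. Let $B_k$ consist of the agents who became balanced in wave $k$ and have remained so. By Lemma 4.1 these blocks form a queue. By (W2), the margins in $B_k$ lie in $[2\hat\ell_k,\hat u_k/2]$, where

$$\hat\ell_k=a_k/(4K),\qquad\hat u_k=4K^6u_k^2 .$$

Since $a_k\ge\max\{s,\ell_k^2/K\}$, we have

$$\hat\ell_{k+1}/\hat u_k\ge K^{26}/16,\qquad \hat\ell_1^{\,2}\ge K^{78}\tau^2/16\ge144n^2K^{66}\tau^2\ge K^{24}\hat u_r .$$

Also $\hat\ell_r\le s''\le\hat u_r\le\hat u_1^2$. Thus (C.1) holds at date $s''$.

*Step 4: From positive probability to probability one.* Let $G$ be the event that the society is aligned at some date and that the conclusions of Lemma C.1 then hold. We have shown that $\mathrm P(G\mid\mathcal F_T)$ is bounded below by a positive constant, uniformly in $T$. By Lévy's zero–one law it converges almost surely to $\mathbf 1_G$. Hence $\mathrm P(G)=1$. □

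**Proof of Theorem 4.1(c):** By Lemma C.1, it suffices to exhibit a finite history after which the society is aligned with the required queue.

For a strictly stable $\sigma$, prescribe $\xi(t)=\sigma$ for $s$ periods, with $s$ large. The society is then aligned with $(\sigma;\emptyset)$, taking $\ell_1=u_1=s$.

For a cycle with $r$ blocks, take $r+1$ successive queues, with profiles $\sigma^1,\dots,\sigma^{r+1}$. Let $B_1,\dots,B_r$ be the blocks of the last queue. Block $B_k$ was appended in the move from $\sigma^k$ to $\sigma^{k+1}$. Its members are therefore unbalanced at $\sigma^k$ and balanced at $\sigma^{k+1},\dots,\sigma^{r+1}$. By Lemma 4.1 they take the same action in all these profiles.

Let $R$ be a large integer and put $G_k=R^{r+1+k}$. Prescribe $\xi(t)=\sigma^k$ for $G_k$ periods, for $k=1,\dots,r+1$ in turn. At date $s=\sum_kG_k$,

$$L_i(s)=L_i(0)+\sum_{k=1}^{r+1}G_kd_i(\sigma^k).$$

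So $\sigma_i^{r+1}L_i(s)$ lies in $[G_k/2,2nG_k]$ for $i\in B_k$, and is at least $s/2$ for unbalanced agents. For large $R$, (C.1) holds with $\ell_k=G_k/4$ and $u_k=4nG_k$. □

## Appendix D

**Proof of Proposition 5.1:** On the ring, agent $i$ has non-negative drift if either $i$ or $i-1$ takes $+1$, and drift $2m$ if both do. Since $|N(i)|=2$, the constants below do not depend on $n$. Dates are rounded to integers. We use two estimates, for large dates $A$ and $E$.

(i) If $L_i(E)\ge mE$, then $i$ takes $+1$ on $[E,E^2/\log E]$, outside an event of probability $O(1/\log E)$. This follows from Kolmogorov's inequality.

(ii) Let $A'=A^2\log^3A\le E^{3/4}$. If $i-1$ takes $+1$ on $[A,E]$, then $i$ takes $+1$ on $[A',E]$ and $L_i(E)\ge mE$, outside an event of probability $O(1/\log A)$. For the first assertion, note that $|L_i(A)|\le3A$. Then use the exit-time and Azuma estimates from Step 3 of Lemma B.1, with $u=3A$ and $K$ a small multiple of $\log A$. The second assertion follows from Chebyshev's inequality.

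The exceptional events involve only increments of $M_i$. The bounds therefore hold conditionally on any earlier history, and can be added.

Suppose that at a large date $T$ two consecutive agents, labelled $-1$ and $0$, have scores at least $T$. The following then holds with probability tending to one as $T\to\infty$. By (i), both take $+1$ until $T^{7/4}$. At that date the score of agent 0 is at least $mT^{7/4}$. By (i) again, she takes $+1$ throughout $[T,T^3]$.

Put $A_0=T$, $E_0=T^3$, $A_{k+1}=A_k^2\log^3A_k$ and $E_{k+1}=E_k^2/\log E_k$. As $T\to\infty$, uniformly in $k$,

$$\log A_k=(1+o(1))2^k\log T,\qquad\log E_k=(3+o(1))2^k\log T.$$

Hence $A_{k+1}\le E_k^{3/4}$. By (ii), (i) and induction, agent $k$ (modulo $n$) takes $+1$ on $[A_k,E_k]$ for every $k$. The total probability of the exceptions is $O(\sum_k1/\log A_k)=O(1/\log T)$. Outside them, every agent takes $+1$ infinitely often.

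It remains to find the initial pair. Generate the signs from independent uniform variables, with $\xi_j(t)=+1$ exactly when $U_j(t)\le(1+m\sigma_j(t))/2$. With probability $(1-\pi)^{3T}$, three given consecutive agents have $U_j(t)\le1-\pi$ for all $t<T$. The last two of them then have scores at least $2T-\bar L\ge T$ at date $T$. These events are independent for disjoint triples. So, for fixed $T$, a suitable pair exists with probability tending to one as $n\to\infty$.

The same argument applies to action $-1$. Letting $n\to\infty$ and then $T\to\infty$ completes the proof. □

## References

Bala, V., and Goyal, S. (1996), "Learning from Neighbors", working paper, version of July 1996, whose numbering is used here. Published in revised form in *Review of Economic Studies*, 65 (1998), 595–621.

Bala, V., and Goyal, S. (2001), "Conformism and Diversity under Social Learning", *Economic Theory*, 17, 101–120.

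Benaïm, M., and Faure, M. (2012), "Stochastic Approximation, Cooperative Dynamics and Supermodular Games", *Annals of Applied Probability*, 22, 2133–2164.

Cruise, J. R., and Wade, A. R. (2019), "The Critical Greedy Server on the Integers is Recurrent", *Annals of Applied Probability*, 29, 1233–1261.

Erdős, P. (1945), "On a Lemma of Littlewood and Offord", *Bulletin of the American Mathematical Society*, 51, 898–902.

Ethier, S. N., and Kurtz, T. G. (1986), *Markov Processes: Characterization and Convergence*, Wiley, New York.

Foster, D. P., and Young, H. P. (1998), "On the Nonconvergence of Fictitious Play in Coordination Games", *Games and Economic Behavior*, 25, 79–96.

Gale, D., and Kariv, S. (2003), "Bayesian Learning in Social Networks", *Games and Economic Behavior*, 45, 329–346.

Goles, E., and Olivos, J. (1980), "Periodic Behaviour of Generalized Threshold Functions", *Discrete Mathematics*, 30, 187–189.

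Hirsch, M. W. (1985), "Systems of Differential Equations that are Competitive or Cooperative II: Convergence Almost Everywhere", *SIAM Journal on Mathematical Analysis*, 16, 423–439.

Hofbauer, J., and Sandholm, W. H. (2002), "On the Global Convergence of Stochastic Fictitious Play", *Econometrica*, 70, 2265–2294.

Morris, S. (2000), "Contagion", *Review of Economic Studies*, 67, 57–78.

Mossel, E., Sly, A., and Tamuz, O. (2014), "Asymptotic Learning on Bayesian Social Networks", *Probability Theory and Related Fields*, 158, 127–157.

Rosenberg, D., Solan, E., and Vieille, N. (2009), "Informational Externalities and Emergence of Consensus", *Games and Economic Behavior*, 66, 979–994.

Shapley, L. S. (1964), "Some Topics in Two-Person Games", in *Advances in Game Theory*, Princeton University Press, 1–28.
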